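\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\bm S}
\newcommand{\bs}{\bm s}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sU}{\mathsf U}
\newcommand{\sR}{\mathsf R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sC}{\mathsf C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ujoint}{\mathsf U_{\mathrm{joint}}}
\newcommand{\Umarg}{\mathsf U_{\mathrm{marg}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{What Marginal Fairness Audits Can Miss:\\ Sharp Bounds on Joint Wasserstein Disparity}
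\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With many sensitive attributes, only marginal or low-order fairness audits can be estimated, while the target is the Wasserstein disparity across full intersectional cells. That disparity has an ANOVA decomposition in quantile space, but audits compare mixtures of laws and do not measure its components. We prove that they nevertheless certify it, up to the energy of the unaudited interactions. For $d$ independent attributes with category probabilities bounded below, and any real score, the joint disparity is at most a constant times $\Umarg+\sR\sqrt{N/\log N}$. Here $\Umarg$ is the marginal audit, $\sR$ is the interaction energy, and $N$ is the smaller of $d$ and a term logarithmic in $1/\sR$. The factor is optimal: a score can pass every marginal audit exactly although almost all of its disparity consists of main effects. Such scores can pass all $k$-way audits if and only if $k=o(\sqrt d)$. We extend the bound to dependent attributes and general audit families. A version with no extra factor holds across all attribute distributions exactly when the pooled score density is a Muckenhoupt $A_2$ weight. Finally, when higher-order interactions are small, the minimax sample size for detecting a joint disparity $\varepsilon$ is $\sqrt D/\varepsilon^2$ up to logarithms of $1/\varepsilon$, where $D$ is the number of audited contrasts.
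\end{abstract}

\section{Introduction}
A score $Z$ satisfies joint demographic parity for a profile $\bS=(S_1,\ldots,S_d)$ when its law is the same in every intersectional cell. The number of cells is exponential in $d$, so auditors examine one attribute, or a few attributes, at a time. Such audits can be gerrymandered \cite{kearns,foulds}: the parity of two independent fair bits passes both marginal audits. This example is a pure interaction. It leaves open the converse question, on which the use of marginal audits rests: is interaction the \emph{only} thing they miss?

Fernandes Machado, Jamotton and Charpentier \cite{fjc} supply the terms in which to ask this. They write the joint Wasserstein disparity $\Ujoint$ as the variance of the full-cell quantile function and split it into main-effect and interaction energies. They also show that an audit does not measure the corresponding energy, because an audit averages laws and the decomposition averages quantiles. An attribute can be independent of the score and still have a positive main effect. Their framework thus contains two hierarchies, one of audits and one of interaction energies, and they caution that the two make different statements.

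We connect the two hierarchies by bounding the joint disparity in terms of the low-order audits and the high-order energy. The bounds need no densities, and their constants do not grow with the number of attributes. For marginal audits we find the exact loss caused by the two different averages.

Molina and Loiseau \cite{molina} bound the intersectional unfairness of a classifier through its marginals. Their error terms measure dependence among the attributes, both unconditionally and given the prediction, and do not involve interaction energy or the scale of a score. The qualitative case of our question, with exactly zero audits and exactly zero interactions, is in essence the identification of a correctly specified linear quantile model under mean independence \cite{ccg}. For regular score laws we build on Peyre's comparison of $W_2$ with a negative Sobolev norm \cite{peyre}. We know of no earlier inequality of the form proved here.

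\paragraph{Contributions.}
First, we prove the certification inequality for arbitrary scores and audit families (Theorem~\ref{thm:general}), and its sharp form for marginal audits (Theorem~\ref{thm:sharp}). Second, we show that audits of order $\sqrt d$ are necessary and sufficient to exclude a disparity made almost entirely of main effects (Theorem~\ref{thm:order}). Third, we characterize the pooled score laws for which no loss occurs (Theorem~\ref{thm:A2}). Fourth, we derive a confidence bound and a nearly minimax test that do not require any cell to be observed twice (Theorem~\ref{thm:stat}). All proofs are in the appendix.

\section{Low-order audits and the interaction energy}\label{sec:def}
Let $Z$ be a real score with $\E Z^2<\infty$, and let $\bS$ have finite support. For a cell $\bs$ of positive probability, denote by $\nu_{\bs}$, $F_{\bs}$ and $Q_{\bs}$ the conditional law, CDF and left-continuous quantile function of $Z$. Put
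\[
\cQ=Q_{\bS},\qquad \bar Q=\E\cQ,\qquad X(u)=\cQ(u)-\bar Q(u).
\]
We write $\|\cdot\|_p$ for the norm of $L^p(\Pbb)$, and $\cH=L^2(0,1)$. The joint disparity is the cost of the Wasserstein barycenter problem \cite{agueh,chzhen,fjc},
\[
\Ujoint=\inf_\nu\E W_2^2(\nu_{\bS},\nu)=\int_0^1\|X(u)\|_2^2\,du .
\]
The audit $\sU_A$ of a coalition $A\subseteq[d]$ is the same quantity with $S_A$ in place of $\bS$. It vanishes exactly when $Z\indep S_A$.

An \emph{audit family} is a collection $\cA$ of nonempty coalitions. Its \emph{contrasts} are the sums $\ell=\sum_{A\in\cA}\ell_A(S_A)$ with each $\ell_A$ centered. They form a linear space $L$, which we assume is nonzero. Let $P$ be the orthogonal projection onto $L$. The total audit and the unaudited interaction energy are
\[
\sU_{\cA}=\sum_{A\in\cA}\sU_A,
\qquad
\sR=\int_0^1\|X(u)-PX(u)\|_2^2\,du .
\]
Thus $\sR$ is the least-squares error of the best model that writes each $\cQ(u)$ as a constant plus a contrast. When $\cA$ consists of all coalitions of size at most $k$, we write $\sU_{\le k}$ and $\sR_k$, and $\Umarg=\sU_{\le1}$. We say that $Z$ has \emph{$k$-way parity} if $\sU_{\le k}=0$. The scale of the score is measured by
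\[
\sM=\|Z-\E Z\|_4^2\in[0,\infty],\qquad\text{so that}\qquad \sR\le\Ujoint\le\Var Z\le\sM .
\]

\paragraph{Why orthogonality is not enough.}
For independent attributes, let $\mathsf I_B$ be the energy of the Hoeffding component of $\cQ$ indexed by $B$. Then $\sR_k=\sum_{|B|>k}\mathsf I_B$ and $\Ujoint=\sum_j\mathsf I_{\{j\}}+\sR_1$. Our question would be settled if each $\mathsf I_{\{j\}}$ were bounded by a multiple of $\sU_{\{j\}}$. This fails already on four cells: \cite[Appendix B]{fjc} gives a score with $\sU_{\{1\}}=0$ and $\mathsf I_{\{1\}}=\Ujoint/3$. We must show that the main effects hidden in this way, summed over all $d$ attributes, are controlled by the single quantity $\sR_1$.

\paragraph{Design constants.}
Taking suprema over $\ell\in L$ with $\|\ell\|_2\le1$, set
\[
\kappa=\sup\|\ell\|_6,
\qquad
\tau(\Lambda)=\sup\big\|\ell\,\one\{|\ell|>\Lambda\}\big\|_4 .
\]
For $p\in\{2,\infty\}$, let $\gamma_p$ be the smallest number $\ge1$ such that every $\ell\in L$ has a representation with $\sum_A\|\ell_A\|_p^2\le\gamma_p\|\ell\|_2^2$. These constants are finite and do not depend on the score. For the family of all coalitions of size at most $k$, independence gives $\gamma_2=1$ by the Hoeffding decomposition. We often assume
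\begin{equation}\tag{$\mathrm I_\alpha$}\label{eq:I}
S_1,\ldots,S_d\text{ are independent, and each of their categories has probability at least }\alpha .
\end{equation}
For the same family, this gives $\gamma_\infty\le\alpha^{-k}$ and, by hypercontractivity \cite[Chapter 10]{odonnell},
\begin{equation}\label{eq:hyper}
\|\ell\|_p\le(p/\alpha)^{k/2}\|\ell\|_2\qquad(\ell\in L,\ p\ge2).
\end{equation}

\section{The certification inequality}\label{sec:main}

\begin{theorem}[Certification by low-order audits]\label{thm:general}
For every law of $\bS$, every audit family, every score and every $\Lambda\ge1$,
\[
\Ujoint\le C\big\{\gamma_\infty\sU_{\cA}+\Lambda\sR+\tau(\Lambda)\,\sM\big\},
\]
where $C$ depends only on an upper bound for $\kappa$, and $0\cdot\infty=0$.
\end{theorem}

The proof constructs a function $\psi(\bs,z)$ that is a contrast in $\bs$ for each $z$, so that $\E\psi(\bS,Z)$ is controlled by the audits. At a quantile level where $X(u)$ is nearly a contrast, that contrast predicts which cells move mass above the threshold $\bar Q(u)$. Correlating a linear form with its own threshold is the idea behind the Chow parameters of a halfspace \cite{chow}. The difficulty here is that all other quantile levels also move mass across this threshold, and they may carry far more probability. We select thresholds at a spacing adapted to the local displacement, and use monotonicity of $\cQ$ to charge any cancellation to $\sR$.

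\subsection{Independent attributes and the sharp marginal bound}

\begin{corollary}[$k$-way audits]\label{cor:k}
Under \eqref{eq:I},
\[
\Ujoint\le C_{\alpha,k}\Big\{\sU_{\le k}+\sR_k\log^{k/2}\frac{e\sM}{\sR_k}\Big\},
\]
where the last term is zero if $\sR_k=0$.
\end{corollary}

For marginal audits, the exact factor is slightly smaller than the square root of a logarithm.

\begin{theorem}[Sharp bound for marginal audits]\label{thm:sharp}
Let $d\ge2$ and $N=\min\{d,\,2+\log(\sM/\sR_1)\}$, with $N=d$ if $\sR_1=0$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:I}, every score satisfies
\begin{equation}\label{eq:sharp}
\Ujoint\le C_\alpha\Big\{\Umarg+\sR_1\sqrt{\frac N{\log N}}\Big\}.
\end{equation}
\item[(b)] For $\bS$ uniform on $\{-1,1\}^d$ and all large $d$, there is a bounded score with
\[
\Umarg=0,\qquad \Ujoint\ge c\,\sR_1\sqrt{\frac d{\log d}}>0,\qquad cd\le\log\frac{\sM}{\sR_1}\le Cd,
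\]
where $c,C>0$ are absolute constants.
\end{enumerate}
\end{theorem}

Adding independent attributes on which the score does not depend changes none of $\Umarg$, $\Ujoint$, $\sR_1$ and $\sM$. Part (b) therefore shows that \eqref{eq:sharp} is optimal in each of the two regimes defining $N$.

Part (b) also bears on attribution. The Shapley shares $\phi_j$ of \cite{fjc} satisfy $\phi_j\ge\mathsf I_{\{j\}}$ and $\sum_j(\phi_j-\mathsf I_{\{j\}})=\sR_1$. Hence all but a vanishing fraction of the allocation can come from main effects of attributes that are each independent of the score. Part (a) limits when this happens. For scores in $[0,1]$ with marginal parity, $\sR_1/\Ujoint$ can tend to zero only if $\Ujoint$ does.

\subsection{The audit order needed to see main effects}

For $\bS$ uniform on $\{-1,1\}^d$ and $1\le k<d$, consider the smallest share of interaction in a disparity that escapes all $k$-way audits:
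\[
\iota(d,k)=\inf\{\sR_1/\Ujoint:\ \sU_{\le k}=0,\ \Ujoint>0\}.
\]
Theorem~\ref{thm:sharp} says that $\iota(d,1)$ has exact order $\sqrt{(\log d)/d}$. Auditing pairs or triples does not keep this share away from zero.

\begin{theorem}[Square-root threshold]\label{thm:order}
For an absolute constant $c>0$,
\[
c\min\Big\{1,\frac k{\sqrt d}\Big\}\le\iota(d,k)\le100\Big(\frac k{\sqrt d}\Big)^{2/3}.
\]
In particular, $\iota(d,k)\to0$ if and only if $k/\sqrt d\to0$.
\end{theorem}

The order $\sqrt d$ arises from extremal inequalities for bounded polynomials, as it does for approximate degree \cite{nisan} and bounded indistinguishability \cite{bivw}.

\section{Dependence and regular score laws}\label{sec:A2}
The constants above deteriorate with rare categories, strong dependence and large $k$. A condition on the pooled law $\mu=\Law(Z)$ removes both the logarithm and the dependence on $\kappa$. Suppose that $\mu$ is not a point mass, and let $f$ be the density of its absolutely continuous part. Define
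\[
[\mu]=\sup_I\frac{\mu(I)}{|I|^2}\int_I\frac{dt}{f(t)},
\]
where $I$ ranges over compact intervals of positive length in the convex hull of the support. Finiteness of $[\mu]$ is Muckenhoupt's $A_2$ condition \cite{muck}. For a uniform law, such as that of a percentile score, $[\mu]=1$. For a density on an interval, $[\mu]\le\sup f/\inf f$. Atoms, gaps and unbounded support each make $[\mu]$ infinite.

\begin{theorem}[Score laws with no loss]\label{thm:A2}
\leavevmode
\begin{enumerate}
\item[(a)] If $[\mu]<\infty$, then for every law of $\bS$, every audit family and every score with law $\mu$,
\[
\Ujoint\le16\,[\mu]\,(2\gamma_2\sU_{\cA}+\sR).
\]
\item[(b)] Conversely, suppose that $\Ujoint\le K\sR_1$ for every finite collection of possibly dependent binary attributes and every score with law $\mu$ and $\Umarg=0$. Then $[\mu]\le32K^2$.
\end{enumerate}
\end{theorem}

This condition involves no sensitive data. For a uniformly distributed score that passes the audits, at least one sixteenth of the joint disparity lies in unaudited interactions, whatever the attributes and the audit family. For independent attributes, the full-context conditional audits of \cite{fjc} sum to $\sum_B|B|\,\mathsf I_B\ge(k+1)\sR_k$. Part (a) then shows that $k$-way parity implies
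\[
\Ujoint\le\frac{16\,[\mu]}{k+1}\sum_{j=1}^d\sU_{\{j\}\mid[d]\setminus\{j\}} .
\]

\section{Estimation and power}\label{sec:stat}
Without a restriction on interactions, testing joint parity for $d$ fair bits requires at least of order $2^{d/2}$ observations. Indeed, a uniformly random binary function of the profile looks like independent noise until some cell is repeated. A bound on $\sR_k$ makes the problem polynomial in $d$.

Assume \eqref{eq:I}, that the law of $\bS$ is known, and that $Z\in[0,1]$. Let $e_1,\ldots,e_D$ be an orthonormal basis of the contrasts of order at most $k$, so that $D\le(d/\alpha)^k$. From $n\ge2$ i.i.d.\ observations, form
\[
\widehat\sC=\frac1{n(n-1)}\sum_{i\ne j}\min(Z_i,Z_j)\sum_{b=1}^De_b(\bS_i)e_b(\bS_j).
\]

\begin{theorem}[Confidence bound and minimax sample size]\label{thm:stat}
There are positive constants $C,c,c_0,\varepsilon_0$, depending only on $\alpha$ and $k$, with the following properties.
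\begin{enumerate}
\item[(a)] If $\sR_k\le\bar\sR$ for some $\bar\sR\in(0,1]$, then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Ujoint\le C\Big\{\sqrt{\max(\widehat\sC,0)}+\frac{D^{1/4}}{\sqrt{n\delta}}+\bar\sR\log^{k/2}\frac e{\bar\sR}\Big\}.
\]
\item[(b)] Let $0<\varepsilon\le\varepsilon_0$ and $\lambda=c_0\log^{-k/2}(e/\varepsilon)$. Consider testing $Z\indep\bS$ against the alternative $\Ujoint\ge\varepsilon$, $\sR_k\le\lambda\varepsilon$. If $n\ge C\sqrt D/\varepsilon^2$, the test that rejects when $\widehat\sC>40\sqrt D/n$ has both error probabilities at most $1/10$. If $n\le c\lambda\sqrt D/\varepsilon^2$, the worst-case error probabilities of any test sum to at least $1/2$.
\end{enumerate}
\end{theorem}

The dependence on $\sqrt D$ and the second-moment method for the lower bound are familiar from detection in linear regression \cite{itv}. The certification inequality is what allows separation to be measured by $\Ujoint$, with an interaction energy nearly as large as the disparity to be detected.

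\section{Discussion}
Low-order audits and high-order quantile energies together control joint disparity, although they come from different averaging operations. For marginal audits of independent attributes, the difference costs exactly a factor $\sqrt{N/\log N}$. For $A_2$ score laws it costs a constant.

The interaction energy depends on the full cells. In a sparse sample, $\bar\sR$ is therefore a modelling assumption or a sensitivity parameter, and should be reported with the audit. The constants in Theorems~\ref{thm:general}, \ref{thm:sharp} and~\ref{thm:stat} are large and have not been optimized. We have not determined the best power of the logarithm in Corollary~\ref{cor:k} for $k\ge2$, or the exact order of $\iota(d,k)$ for $2\le k\ll\sqrt d$. All the arguments use the ordering of the real line, and multivariate scores remain open.

\appendix

\section{Proofs of the certification inequalities}\label{app:upper}
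We may take $Z=\cQ(V)$, with $V$ uniform on $(0,1)$ and independent of $\bS$. For $u\in(0,1)$, write
\[
w(u)=\bar Q(u),\quad m(u)=\|X(u)\|_1,\quad\sigma(u)=\|X(u)\|_2,\quad r(u)=X(u)-PX(u),\quad\rho(u)=\|r(u)\|_2 .
\]
We omit the argument $u$ when it is fixed. Since every $Q_{\bs}$ is nondecreasing,
\begin{equation}\label{eq:lip}
\|\cQ(u)-\cQ(u')\|_1=|w(u)-w(u')|,\qquad |m(u)-m(u')|\le2|w(u)-w(u')| .
\end{equation}
In this appendix, $\kappa$ may be replaced by any larger number. H\"older's inequality $\|\ell\|_2^2\le\|\ell\|_1^{4/5}\|\ell\|_6^{6/5}$ gives
\begin{equation}\label{eq:l1l2}
\|\ell\|_1\ge\kappa^{-3/2}\|\ell\|_2\qquad(\ell\in L).
\end{equation}

\subsection{Construction of the test function}
Fix $a\in(0,1]$ and set
\[
\zeta=\frac{a^3}{10^4},\qquad c_1=\frac{a^3\zeta}{144},\qquad\eta=\frac{ac_1}{216\kappa^3}.
\]
Let $u$ be a level with $\sigma(u)>0$. A \emph{probe} at $u$ is a centered function $v$ of $\bS$ for which there are functions $\chi,\Delta$ of $\bS$ with
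\[
v=\chi\,\{X(u)-\Delta\},\qquad0\le\chi\le1,\qquad\|\Delta\|_2\le\eta\sigma(u),\qquad a\sigma(u)\le\|v\|_1\le\|v\|_2\le\sigma(u).
\]
If a probe exists at $u$, then $m(u)\ge\|v\|_1-\|\Delta\|_1\ge a\sigma(u)/2$.

Let $\cG\subseteq(0,1)$ be a measurable set with a probe chosen at each of its levels. Among the open intervals with center $w(u)$ and half-length $\zeta m(u)$, $u\in\cG$, take a maximal disjoint family. It is countable. Denote its intervals by $I_i$ and its levels by $u_i$, and let a subscript $i$ mean evaluation at $u_i$. Put
\[
h_i=\zeta m_i,\qquad b_i(t)=\Big(1-\frac{|t-w_i|}{h_i}\Big)_+,\qquad
\psi(\bs,z)=\int_0^z\sum_iv_i(\bs)\,b_i(t)\,dt .
\]
For $t\in I_i$ and any level $u$, \eqref{eq:lip} gives $m_i\le m(u)+2|t-w(u)|+2\zeta m_i$. Hence
\begin{equation}\label{eq:growth}
\frac a2\,\sigma_i\le m_i\le3\{\sigma(u)+|t-w(u)|\}\qquad(t\in I_i,\ 0<u<1).
\end{equation}
In particular, the integrand defining $\psi$ grows at most linearly in $t$. This justifies the exchanges of sums and integrals below. Finally, put $\xi_i=\min(|\Delta_i|,|v_i|)$ and, writing $y=|t-w(u)|$,
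\[
\cE(u)=\sum_i\int_{I_i}\one\{y>\sigma(u)\}\;\E\Big[\xi_i\,\one\{|X(u)|\ge y,\ |r(u)|\ge y/2\}\Big]\,dt .
\]

\begin{lemma}[The test function detects the disparity]\label{lem:lower}
\[
\E\psi(\bS,Z)\ge2c_1\Ujoint-4c_1\int_{\cG^c}\sigma(u)^2\,du-\int_0^1\cE(u)\,du .
\]
\end{lemma}

\begin{proof}
The probes are centered, so $\E\psi(\bS,z)=0$ for each fixed $z$. Therefore
\[
\E\psi(\bS,Z)=\int_0^1\sum_iJ_i(u)\,du,\qquad J_i(u)=\E\Big[v_i\int_{w(u)}^{\cQ(u)}b_i(t)\,dt\Big].
\]
Fix $u$. We treat separately the thresholds $w_i$ near $w$ and those far from it.

\emph{Near thresholds: $|w-w_i|\le3h_i$.}
Since $v_i$ is centered, we may replace the lower limit $w$ in $J_i$ by $w_i$. Write
\[
\cQ(u)-w_i=Y_i+\Delta',\qquad Y_i=X(u_i)-\Delta_i,\qquad\Delta'=\Delta_i+\cQ(u)-\cQ(u_i).
\]
Then $v_i=\chi_iY_i$, and $\|\Delta'\|_1\le\eta\sigma_i+3h_i$ by \eqref{eq:lip}. The integral $\int_{w_i}^{\cQ(u)}b_i$ always lies in $[-h_i/2,h_i/2]$. If $|Y_i|\ge|\Delta'|+h_i$, it equals $\operatorname{sign}(Y_i)h_i/2$. Otherwise $|v_i|\le|\Delta'|+h_i$. In both cases,
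\[
v_i\int_{w_i}^{\cQ(u)}b_i\ge\frac{h_i}2|v_i|-h_i(|\Delta'|+h_i).
\]
Taking expectations, and using $m_i\le\sigma_i$ and $\eta+4\zeta\le a/4$, we obtain
\[
J_i(u)\ge h_i\sigma_i\Big(\frac a2-\eta-4\zeta\Big)\ge\frac{a\zeta}4m_i^2\ge0 .
\]
If $u\in\cG$, maximality gives an $i$ with $|w-w_i|\le\zeta(m+m_i)$. By \eqref{eq:lip}, $m\le\frac32m_i$. So this threshold is near, and $m_i\ge\frac23m\ge a\sigma/3$. The near thresholds therefore contribute at least
\begin{equation}\label{eq:near}
\frac{a^3\zeta}{36}\,\sigma^2\,\one\{u\in\cG\}=4c_1\sigma^2\,\one\{u\in\cG\}.
\end{equation}

\emph{Far thresholds: $|w-w_i|>3h_i$.}
Suppose that $w<w_i$; the other case is symmetric. Then $u<u_i$, so $\cQ(u)\le\cQ(u_i)$ and $Y_i\ge\cQ(u)-w_i-|\Delta_i|$. The negative part of $v_i$ is at most $|v_i|$, and at most the negative part of $Y_i$. Hence
\[
v_i\ge-\{w_i-\cQ(u)\}_+-\xi_i .
\]
Also $\int_w^{\cQ(u)}b_i=\int_{I_i}b_i(t)\one\{t<\cQ(u)\}\,dt$. This lies in $[0,h_i]$ and vanishes unless $\cQ(u)>w_i-h_i$. Consequently,
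\begin{equation}\label{eq:far}
J_i(u)\ge-h_i^2\,\Pbb\{\cQ(u)\in I_i\}-\int_{I_i}\E\big[\xi_i\one\{|X(u)|\ge y\}\big]\,dt .
\end{equation}

We sum both losses in \eqref{eq:far} over all $i$, using disjointness of the $I_i$. By \eqref{eq:growth} with $t=\cQ(u)$, the first losses total at most
\[
9\zeta^2\,\E(\sigma+|X|)^2\le36\zeta^2\sigma^2\le c_1\sigma^2 .
\]
For the second losses, recall that $\|\xi_i\|_2\le\eta\sigma_i$. Where $y\le\sigma$, \eqref{eq:growth} gives $\sigma_i\le12\sigma/a$, so this range contributes at most $24\eta\sigma^2/a$. Where $y>\sigma$, we have $\sigma_i\le12y/a$. The event $|X|\ge y$ forces $|r|\ge y/2$ or $|PX|\ge y/2$. The first possibility contributes $\cE(u)$. The second has probability at most $(2\kappa\sigma/y)^6$, so by Cauchy--Schwarz it contributes at most
\[
2\int_\sigma^\infty\frac{12\eta y}a\Big(\frac{2\kappa\sigma}y\Big)^3dy=\frac{192\eta\kappa^3}a\,\sigma^2 .
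\]
Since $216\eta\kappa^3/a=c_1$, the far thresholds contribute at least $-2c_1\sigma^2-\cE(u)$. Add \eqref{eq:near} and integrate over $u$.
\end{proof}

\begin{lemma}[The remainder]\label{lem:rem}
Let $\Lambda,\tau,B\ge0$. The part of $\int_0^1\cE(u)\,du$ coming from those $(u,i,t)$ for which
\[
\big\|v_i\one\{|v_i|>\Lambda\sigma_i\}\big\|_4\le\tau\sigma_i\qquad\text{and}\qquad\sigma_i\le B\,|t-w(u)|
\]
is at most $B(4\Lambda\sR+12\tau\sM)$. The second condition holds throughout the domain of $\cE$ when $B=12/a$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq:growth}. Since $\xi_i\le|v_i|$, H\"older's inequality bounds the integrand by
\[
By\Big[\Lambda\,\Pbb\{|r(u)|\ge y/2\}+\tau\,\Pbb\{|X(u)|\ge y\}^{3/4}\Big].
\]
Each $y>0$ corresponds to at most two values of $t$. We have
\[
\int_0^\infty y\,\Pbb\{|r|\ge y/2\}\,dy=2\rho^2,\qquad
\int_0^\infty y\,\Pbb\{|X|\ge y\}^{3/4}\,dy\le\frac32\|X\|_4^2,
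\]
the second by Markov's inequality. Finally, $\int_0^1\|X(u)\|_4^2\,du\le\|Z-\E(Z\mid V)\|_4^2\le4\sM$.
\end{proof}

\begin{lemma}[The audits control the test function]\label{lem:upper}
Suppose that all probes belong to $L$. Then
\[
\E\psi(\bS,Z)\le\frac{12}a\sqrt{\gamma_\infty\sU_{\cA}\Ujoint}+\frac{\sqrt{\gamma_\infty}}{a\zeta}\,\sU_{\cA}.
\]
If $Z\in[0,1]$, then also $\E\psi(\bS,Z)\le\sqrt\sC$, where $\sC=\int_0^1\|PF_{\bS}(t)\|_2^2\,dt$.
\end{lemma}

\begin{proof}
Write $v_i=\sum_Av_{i,A}(S_A)$ with centered terms and $\sum_A\|v_{i,A}\|_\infty^2\le\gamma_\infty\sigma_i^2$. This decomposes $\psi$ as $\sum_A\psi_A(s_A,z)$, with
\[
|\partial_z\psi_A(s_A,z)|\le g_A(z):=\sum_i\|v_{i,A}\|_\infty b_i(z).
\]
The $I_i$ are disjoint and $\sigma_i/h_i\le2/(a\zeta)$. So $g_A$ is Lipschitz with constant $2\sqrt{\gamma_\infty}/(a\zeta)$. By \eqref{eq:growth} with $t=\cQ(u)$,
\[
\sum_A\E g_A(Z)^2\le\frac{36\gamma_\infty}{a^2}\int_0^1\E\{\sigma(u)+|X(u)|\}^2\,du\le\frac{144\gamma_\infty}{a^2}\,\Ujoint .
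\]
Transporting each conditional law given $S_A$ to their barycenter yields, on an extended probability space, a variable $Z_A\indep S_A$ with $\E(Z-Z_A)^2=\sU_A$. Since $\E\psi_A(S_A,Z_A)=0$,
\[
\E\psi_A(S_A,Z)\le\E\big[g_A(Z)|Z-Z_A|\big]+\frac{\sqrt{\gamma_\infty}}{a\zeta}\,\sU_A .
\]
Summing over $A$ and applying Cauchy--Schwarz proves the first bound.

If $Z\in[0,1]$, then $\varphi(t)=\sum_iv_ib_i(t)$ is a contrast with $\|\varphi(t)\|_2\le1$. Thus
\[
\E\psi(\bS,Z)=\int_0^1\E\big[\varphi(t)\{1-F_{\bS}(t)\}\big]\,dt\le\int_0^1\|PF_{\bS}(t)\|_2\,dt\le\sqrt\sC .\qedhere
\]
\end{proof}

\subsection{General audit families}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $a=\kappa^{-3/2}/2$ and $\cG=\{u:\rho(u)<\eta\sigma(u)\}$. For $u\in\cG$ we have $\|PX(u)\|_2\ge\sigma(u)/2$. By \eqref{eq:l1l2}, $v=PX(u)$ is then a probe, with $\chi=1$ and $\Delta=r(u)$. Also $\int_{\cG^c}\sigma^2\le\sR/\eta^2$. Lemmas~\ref{lem:lower} and~\ref{lem:rem} give
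\begin{equation}\label{eq:master}
\Ujoint\le C\big\{\max(\E\psi(\bS,Z),0)+\Lambda\sR+\tau(\Lambda)\sM\big\}.
\end{equation}
Insert the first bound of Lemma~\ref{lem:upper}, and absorb the factor $\sqrt{\Ujoint}$ by the arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
For $p\ge4$, let $\Lambda_p=e(p/\alpha)^{k/2}$. By \eqref{eq:hyper}, a contrast with $\|\ell\|_2\le1$ satisfies $\E[\ell^4\one\{|\ell|>\Lambda_p\}]\le\Lambda_p^{4-p}\,\E|\ell|^p\le\Lambda_p^4e^{-p}$. Hence
\begin{equation}\label{eq:tau}
\tau(\Lambda_p)\le\Lambda_pe^{-p/4}.
\end{equation}
If $\sR_k>0$ and $\sM<\infty$, apply Theorem~\ref{thm:general} with $\Lambda=\Lambda_p$ and $p=4\log(e\sM/\sR_k)$. If $\sR_k=0$, take $\Lambda$ so large that $\tau(\Lambda)=0$, which is possible because $\bS$ has finite support. In the remaining case the bound is infinite.
\end{proof}

\subsection{The sharp marginal bound}
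The additional gain comes from a dichotomy. An additive contrast is either close to a contrast involving few attributes, or it has substantial tails out to $\sqrt{\log N}$ standard deviations. In the second case, cancelling mass must travel that far.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
All constants depend only on $\alpha$. Let $\Lambda=e\sqrt{4N/\alpha}$. We claim that
\begin{equation}\label{eq:tauN}
\tau(\Lambda)\sM\le\Lambda\sR_1 .
\end{equation}
If $N=d$, then $\tau(\Lambda)=0$, because $\|\ell\|_\infty\le\sqrt{d/\alpha}\,\|\ell\|_2$ for additive contrasts. Otherwise, \eqref{eq:tauN} follows from \eqref{eq:tau} with $p=4N$. Theorem~\ref{thm:general} now gives \eqref{eq:sharp} with $\sqrt N$ in place of $\sqrt{N/\log N}$. We may therefore assume that $N$ exceeds any prescribed constant.

Take $\kappa=\sqrt{6/\alpha}$, $a=\kappa^{-3/2}/2$ and $\cG=\{\rho<N^{-1/5}\sigma\}$. Then
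\begin{equation}\label{eq:bad}
\int_{\cG^c}\sigma^2\le N^{2/5}\sR_1\le\sR_1\sqrt{N/\log N}.
\end{equation}
Let $n_0=\lceil N/\log N\rceil$. For $u\in\cG$, write $PX(u)=\sum_j\ell_j(S_j)=\ell'+\ell''$, where the $\ell_j$ are centered and $\ell'$ collects the $n_0$ summands of largest variance. We choose probes with $\chi=1$ as follows.
\begin{itemize}
\item If $\|\ell''\|_2\le\eta\sigma/2$, take $v=\ell'$ and $\Delta=r+\ell''$.
\item Otherwise, take $v=\ell'+\ell''$ and $\Delta=r$.
\end{itemize}
In both cases $v\in L$, $\|\Delta\|_2\le\eta\sigma$ and $\sigma/2\le\|v\|_2\le\sigma$. So $v$ is a probe by \eqref{eq:l1l2}.

Probes of the first kind satisfy $\|v_i\|_\infty\le\sqrt{n_0/\alpha}\,\sigma_i$. By Lemma~\ref{lem:rem} with $\tau=0$, they contribute at most $C\sqrt{n_0}\,\sR_1$ to $\int\cE$.

Now let $v_i$ be of the second kind. Each summand of $\ell''$ is bounded by $\sigma_i/\sqrt{\alpha n_0}$, while $\|\ell''\|_2>\eta\sigma_i/2$. By the Berry--Esseen theorem, the CDF of $\ell''/\|\ell''\|_2$ is uniformly within $C/\sqrt{n_0}$ of the standard normal CDF. The normal tail at $\frac15\sqrt{\log N}$ equals $N^{-1/50+o(1)}$. With $H=\eta\sqrt{\log N}/40$, it follows that, for each sign,
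\[
\Pbb\{\pm\ell''\ge4H\sigma_i\}\ge N^{-1/45}.
\]
The variable $\ell'$ is independent of $\ell''$. Chebyshev's inequality gives $\Pbb\{|\ell'|\le2\sigma_i\}\ge3/4$ and $\Pbb\{|r(u_i)|>\sigma_i\}\le N^{-2/5}$. For large $N$ we have $H\ge3$, and so, for each sign,
\begin{equation}\label{eq:tails}
\Pbb\{\pm X(u_i)\ge3H\sigma_i\}\ge N^{-1/40}.
\end{equation}

Fix any level $u$ and a point $t\in I_i$, and let $y=|t-w(u)|$. Suppose first that $y\le H\sigma_i$, so that $|w(u)-w_i|\le2H\sigma_i$. Monotonicity of $\cQ$ gives $X(u)\le X(u_i)+2H\sigma_i$ if $u\le u_i$, and $X(u)\ge X(u_i)-2H\sigma_i$ if $u\ge u_i$. By \eqref{eq:tails}, $\sigma(u)\ge N^{-1/80}H\sigma_i$. Thus both $y$ and $\sigma_i$ are at most $N^{1/80}\sigma(u)$. Since $\E\xi_i\le N^{-1/5}\sigma_i$, all such pairs $(i,t)$ together contribute to $\cE(u)$ at most
\[
2N^{1/40-1/5}\sigma(u)^2\le c_1\sigma(u)^2 .
\]
The remaining pairs satisfy $\sigma_i\le y/H$. By Lemma~\ref{lem:rem} and \eqref{eq:tauN}, they contribute at most $16\Lambda\sR_1/H$ to $\int\cE$.

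Both $\sqrt{n_0}$ and $\Lambda/H$ are at most $C\sqrt{N/\log N}$. Lemma~\ref{lem:lower} and \eqref{eq:bad} therefore give
\[
\E\psi(\bS,Z)\ge c_1\Ujoint-C\sR_1\sqrt{N/\log N}.
\]
Lemma~\ref{lem:upper}, with $\gamma_\infty\le1/\alpha$, completes the proof.
\end{proof}

\subsection{Audits of higher order}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:order}]
We apply the construction with $L$ the space of linear forms on the cube, so that $\sR=\sR_1$. The probes will be polynomials of degree at most $k$. Khintchine's inequality gives $\kappa^6\le15$, so $\|\ell\|_1\ge\|\ell\|_2/2$ by \eqref{eq:l1l2}.

Let $n$ be the largest odd integer not exceeding $\max\{1,\min((k+1)/2,\sqrt d/4)\}$. Then $n\ge\min(k,\sqrt d)/12$. Take $a=1/20$ and $\cG=\{\rho<\eta\sigma\}$. For $u\in\cG$, put
\[
\ell=PX(u),\qquad x=\frac{\ell}{\sqrt d\,\|\ell\|_2}\in[-1,1],\qquad\chi=\Big(\frac{T_n(x)}{nx}\Big)^2,\qquad v=\chi\ell,
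\]
where $T_n$ is the Chebyshev polynomial and $\chi=1$ at $x=0$. Then $v$ is an odd polynomial in $\bS$ of degree at most $2n-1\le k$. In particular, it is centered.

Writing $x=\sin\vartheta$ with $|\vartheta|\le\pi/2$, we have $|T_n(x)|=|\sin n\vartheta|$. This shows that $0\le\chi\le1$ and $|v|\le|\ell|\sqrt\chi\le(\sqrt d/n)\|\ell\|_2$. It also shows that $\chi\ge4/\pi^2$ when $|x|\le1/n$. Since $n=1$ or $n\le\sqrt d/4$, this range includes the event $|\ell|\le4\|\ell\|_2$. Hence
\[
\|v\|_1\ge\frac4{\pi^2}\,\E\big[|\ell|\one\{|\ell|\le4\|\ell\|_2\}\big]\ge\frac4{\pi^2}\Big(\frac12-\frac14\Big)\|\ell\|_2\ge\frac{\sigma(u)}{20}.
\]
So $v$ is a probe, with $\Delta=r(u)$.

For each $z$, the function $\psi(\cdot,z)$ is a centered polynomial of degree at most $k$. Under $k$-way parity, $\E\psi(\bS,Z)=0$. Lemmas~\ref{lem:lower} and~\ref{lem:rem}, with $\Lambda=\sqrt d/n$ and $\tau=0$, give $\Ujoint\le C\max(1,\sqrt d/k)\,\sR_1$.
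\end{proof}

\section{Scores with hidden main effects}\label{app:examples}
In this appendix, $\bS$ is uniform on $\{-1,1\}^d$ and $G=d^{-1/2}\sum_jS_j$. Both examples start from an almost additive quantile process and restore exact parity by a small correction, in the spirit of the correction of almost $k$-wise independent distributions \cite{agm}.

We use the following consequence of the triangle inequality, valid for any design. If $Q^*,\dot Q\in\cH$, $\ell\in L$ and $\E\|\cQ-Q^*-\ell\dot Q\|_{\cH}^2\le\epsilon^2$, then
\begin{equation}\label{eq:approx}
\sR\le\epsilon^2,\qquad\Big|\sqrt{\Ujoint}-\|\ell\|_2\|\dot Q\|_{\cH}\Big|\le\epsilon .
\end{equation}

\subsection{A correction on two cells}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $T=\sqrt{2\log d}$ and $g=\max\{-T,\min(G,T)\}$. The bound $\Pbb(|G|>x)\le2e^{-x^2/2}$ gives $\E(G-g)^2\le4/d$. Let $\lambda^x$ be the uniform law on $[x-T,x+T]$, and set
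\[
\theta=2^{-d},\qquad\mu_0=\tfrac12(\delta_{-2T}+\delta_{2T}),\qquad\nu_{\bs}^0=(1-\theta)\mu_0+\theta\lambda^{g(\bs)} .
\]
The quantile function of $\nu^0_{\bs}$ equals $Q^*+g(\bs)\dot Q$ almost everywhere, where $Q^*$ is fixed and $\dot Q(u)=\one\{|u-1/2|<\theta/2\}$.

The signed measure $\omega=\E[G\lambda^g]=\E[G(\lambda^g-\lambda^0)]$ has mass zero and total variation norm at most $\E|Gg|/T\le1/T$. Its positive and negative parts $\omega_\pm$ thus have a common mass $b\le1/(2T)$. Keep $\nu_{\bs}=\nu_{\bs}^0$ except at the two cells $\pm\one=\pm(1,\ldots,1)$, where we set
\[
\nu_{\pm\one}=\nu^0_{\pm\one}+d^{-1/2}(\omega_\mp-b\mu_0).
\]
These are probability measures on $[-2T,2T]$. The two cells have probability $\theta$ each, and $G=\pm\sqrt d$ on them. Therefore
\[
\E[G\nu_{\bS}]=\theta\omega+\theta(\omega_--\omega_+)=0 .
\]
The law $\nu_{\bs}$ is invariant under permutations of the coordinates of $\bs$. So $\E[S_j\nu_{\bS}]=0$ for every $j$, which means that $\Umarg=0$.

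In each of the two cells, the correction moves mass at most $b/\sqrt d$ by a distance at most $4T$. Hence $\E W_2^2(\nu_{\bS},\nu^0_{\bS})\le16\theta T/\sqrt d$, and
\[
\E\|\cQ-Q^*-G\dot Q\|_{\cH}^2\le2\theta\Big(\frac4d+\frac{16T}{\sqrt d}\Big).
\]
By \eqref{eq:approx}, $\Ujoint=(1+o(1))\theta$ and $\sR_1\le C\theta\sqrt{(\log d)/d}$. Part (a) gives a lower bound on $\sR_1$ of the same order. Since $1\le\sM\le16T^2$, we conclude that $\log(\sM/\sR_1)=(1+o(1))\,d\log2$.
\end{proof}

\subsection{A family that is affine in law}
Let $q(y)=\{1+\sin(\pi y/2)\}/2$ on $[-1,1]$, extended by $0$ to the left and by $1$ to the right. For $\theta>0$ and $\theta(1+|x|)\le1/2$, let $\nu^x$ be the law on $[0,1]$ with quantile function
\[
Q^x(u)=q\Big(x+\frac{u-1/2}\theta\Big).
\]
It has atoms of masses $1/2-\theta-\theta x$ at $0$ and $1/2-\theta+\theta x$ at $1$. Its restriction to $(0,1)$ does not depend on $x$. Thus
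\begin{equation}\label{eq:affine}
\nu^x=\nu^0+\theta x(\delta_1-\delta_0),\qquad\|Q^x-Q^{x'}\|_{\cH}^2\le\theta|x-x'| .
\end{equation}
Put $\dot Q(u)=q'((u-1/2)/\theta)$. The function $q'$ is Lipschitz, with $\int q'^2=\pi^2/16$ and $\int q''^2\le4$. Taylor's formula in $L^2$ gives
\begin{equation}\label{eq:taylor}
\|\dot Q\|_{\cH}=\frac\pi4\sqrt\theta,\qquad\|Q^x-Q^0-x\dot Q\|_{\cH}\le\sqrt\theta\,x^2 .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
Let $\beta=(k/\sqrt d)^{1/3}$. The score $\prod_jS_j$ shows that $\iota(d,k)\le1$, so we may assume that $\beta\le1/10$.

Let $p$ be a multilinear polynomial of degree at most $k$. The univariate polynomial $y\mapsto p(y,\ldots,y)$ is bounded by $\|p\|_\infty$ on $[-1,1]$, and its derivative at $0$ is $\sqrt d\,\E[pG]$. Bernstein's inequality bounds this derivative in absolute value by $k\|p\|_\infty$. By the Hahn--Banach theorem, there is a function $g$ on the cube such that $\|g\|_1\le k/\sqrt d=\beta^3$ and $G-g$ is orthogonal to all polynomials of degree at most $k$.

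Let $x(\bS)=\beta(G-g)$. Take $\theta$ so small that all values of $x$ and of $\beta G$ are admissible, and set $\nu_{\bs}=\nu^{x(\bs)}$. For $|A|\le k$ we have $\E(x\mid S_A)=0$, so $\Law(Z\mid S_A)=\nu^0$ by \eqref{eq:affine}. This is $k$-way parity. By \eqref{eq:affine}, \eqref{eq:taylor} and $\E G^4\le3$,
\[
\E\|\cQ-Q^0-\beta G\dot Q\|_{\cH}^2\le2\theta\big(\beta\|g\|_1+3\beta^4\big)\le8\theta\beta^4 .
\]
Now \eqref{eq:approx} gives $\sR_1\le8\theta\beta^4$ and $\sqrt{\Ujoint}\ge\sqrt\theta\,\beta(\pi/4-\sqrt8\,\beta)\ge\sqrt\theta\,\beta/2$. Hence $\sR_1/\Ujoint\le32\beta^2$.
\end{proof}

\section{Proof of the $A_2$ characterization}\label{app:A2}
Let $F$ be the CDF of $\mu$, and let $\mathcal J$ be the convex hull of its support.

\begin{proof}[Proof of Theorem~\ref{thm:A2}(a)]
Since $\int_If\int_If^{-1}\ge|I|^2$, we have $\mu(I)\le[\mu]\int_If$ for all intervals $I$ in the definition of $[\mu]$. So $\mu$ has density $f$, which is positive almost everywhere on $\mathcal J$.

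Let $\nu$ be a law on $\mathcal J$ with finite second moment. Let $T=Q_\nu\circ F$ be the monotone map from $\mu$ to $\nu$, and let $Y=F-F_\nu$. Then
\[
Y(t)=\mu\{x:x\le t<T(x)\}-\mu\{x:T(x)\le t<x\}.
\]
At most one of these two sets is nonempty, and it is an interval with endpoint $t$. Fubini's theorem and monotonicity of $T$ give
\begin{equation}\label{eq:pair}
\int\{T(t)-t\}Y(t)\,dt=\int\!\!\int_x^{T(x)}\{T(t)-t\}\,dt\,\mu(dx)\ge\frac12W_2^2(\mu,\nu).
\end{equation}
Write $[x,t]$ for the interval between $x$ and $t$, in either order. Then $Y(t)^2$ is twice the integral of $x\mapsto\mu([x,t])$ over the nonempty set above, with respect to $\mu$. Hence
\begin{equation}\label{eq:reverse}
\int\frac{Y^2}f=2\int\!\!\int_{[x,T(x)]}\frac{\mu([x,t])}{f(t)}\,dt\,\mu(dx)\le2[\mu]\,W_2^2(\mu,\nu).
\end{equation}
Inequality \eqref{eq:pair} implies the one-dimensional case of \cite[Theorem 1]{peyre}, and \eqref{eq:reverse} is a weighted form of \cite[Theorem 8]{peyre}.

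Apply both to $\nu=\nu_{\bS}$, and put $\mathsf W=\E W_2^2(\mu,\nu_{\bS})\ge\Ujoint$. The variable $Y(t)$ is centered, and $T(t)-t$ differs from $X(F(t))$ by a constant. With $r=X-PX$ as before,
\[
\E\big[\{T(t)-t\}Y(t)\big]=\E\big[PX(F(t))\,PY(t)\big]+\E\big[r(F(t))\,Y(t)\big].
\]
Integrating in $t$, and applying Cauchy--Schwarz with the weights $f$ and $1/f$, gives
\begin{equation}\label{eq:cs}
\frac{\mathsf W}2\le\Big(\mathsf W\int\frac{\|PY(t)\|_2^2}{f(t)}\,dt\Big)^{1/2}+\big(2[\mu]\,\sR\,\mathsf W\big)^{1/2}.
\end{equation}

It remains to bound the integral. Write $PY=\sum_A\ell_A$ as in the definition of $\gamma_2$. The identity $\|PY\|_2^2=\sum_A\E[\ell_A\E(Y\mid S_A)]$ then gives
\[
\|PY\|_2^2\le\gamma_2\sum_A\|\E(Y\mid S_A)\|_2^2 .
\]
Now $\E(Y\mid S_A)=F-F_{Z\mid S_A}$, so \eqref{eq:reverse} applies to $\nu=\Law(Z\mid S_A)$. By convexity of $W_2^2$ under mixtures, $\E W_2^2(\mu,\Law(Z\mid S_A))$ is at most the mean squared distance between two independent copies of $\Law(Z\mid S_A)$, which equals $2\sU_A$. So the integral in \eqref{eq:cs} is at most $4[\mu]\gamma_2\sU_{\cA}$. It follows that $\mathsf W\le8(4[\mu]\gamma_2\sU_{\cA}+2[\mu]\sR)$, as claimed.
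\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A2}(b)]
Put $H(\nu)=\int(F-F_\nu)^2/f\in[0,\infty]$, with $0/0=0$. We first show that
\begin{equation}\label{eq:H}
H(\nu)\le16K^2W_2^2(\mu,\nu)
\end{equation}
whenever $\nu\ne\mu$ has a bounded density with respect to $\mu$. In that case $\mu_x=\mu+x(\nu-\mu)$ is a probability measure for $x\in[0,1]$ and for small negative $x$.

\emph{The profile.} Fix $\beta>0$, let $d$ be large, and put $\pi=\beta/d^2$ and $p=(1-\pi)/2$. Let $\bS\in\{0,1\}^d$ be zero with probability $p$, a uniformly random unit vector with probability $p$, and all ones with probability $\pi$. Give a cell with $j$ ones the law $\mu_{x_j}$, where
\[
x_0=\frac{(d-1)\pi}p,\qquad x_1=-\frac{d\pi}p,\qquad x_d=1 .
\]
The identity $px_0+px_1+\pi=0$ shows that $\Law(Z)=\mu$. The identity $px_1/d+\pi=0$ shows that $\Umarg=0$.

Let $Q_j$ be the quantile function of $\mu_{x_j}$, and let $\Gamma=\|Q_1-Q_0\|_{\cH}^2$. The additive model $Q_0+(Q_1-Q_0)\sum_jS_j$ is exact except on the all-ones cell. Therefore
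\begin{equation}\label{eq:three}
\Ujoint\ge\frac{p\Gamma}2,\qquad\sR_1\le2\pi W_2^2(\nu,\mu_{x_0})+2\beta\Gamma .
\end{equation}

\emph{Linearization.} We need the usual lower bound for $W_2$ under small perturbations \cite{otto}, which we prove for general $\mu$. For continuous $g$ with compact support,
\[
(x_0-x_1)\Big|\int g\,(F-F_\nu)\,dt\Big|=\Big|\int_0^1\!\!\int_{Q_1(u)}^{Q_0(u)}g\,dt\,du\Big|\le\sqrt\Gamma\,\big\{\|g\|_{L^2(\mu)}+o(1)\big\}
\]
as $d\to\infty$. Here we used Cauchy--Schwarz and the almost everywhere convergence of $Q_0$ and $Q_1$ to the quantile function of $\mu$. Such functions $g$ are dense in $L^2(\mu+dt)$, and $F-F_\nu\in L^2(dt)$. We may thus approximate the function equal to $(F-F_\nu)/(f+\epsilon)$ off a Lebesgue-null set carrying the singular part of $\mu$, and to zero on that set. Letting $\epsilon\downarrow0$ gives
\[
\liminf_{d\to\infty}\frac{\Gamma}{(x_0-x_1)^2}\ge H(\nu).
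\]
Since $x_0-x_1\sim4\beta/d$, for any $0<H'<H(\nu)$ we have $\Gamma\ge16\beta\pi H'$ for large $d$. By \eqref{eq:three} and the hypothesis,
\[
\frac1K\le\limsup_{d\to\infty}\frac{\sR_1}{\Ujoint}\le\frac{W_2^2(\mu,\nu)}{2\beta H'}+8\beta .
\]
Choosing $\beta=W_2(\mu,\nu)/(4\sqrt{H'})$ and letting $H'\uparrow H(\nu)$ proves \eqref{eq:H}.

\emph{Testing on intervals.} Laws with bounded density with respect to $\mu$ are $W_2$-dense among the laws on the support of $\mu$ with finite second moment. By Fatou's lemma, \eqref{eq:H} extends to all these laws. The support has no gap, since a point mass at an endpoint of a gap would have $H=\infty$. So the support is $\mathcal J$.

Given a compact interval $I\subseteq\mathcal J$ of positive length, let $\nu_-$ and $\nu_+$ be obtained from $\mu$ by moving all its mass on $I$ to the left and right endpoints of $I$, respectively. Inside $I$ we have $|F-F_{\nu_-}|+|F-F_{\nu_+}|=\mu(I)$. Moreover, $W_2^2(\mu,\nu_-)+W_2^2(\mu,\nu_+)\le\mu(I)|I|^2$. Thus
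\[
\mu(I)^2\int_I\frac{dt}{f}\le2H(\nu_-)+2H(\nu_+)\le32K^2\mu(I)|I|^2 .
\]
Since $\mu(I)>0$, this proves $[\mu]\le32K^2$.
\end{proof}

\section{Statistical supplement}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(a)]
Here $\sM\le1$. Combine \eqref{eq:master}, the second bound of Lemma~\ref{lem:upper}, and \eqref{eq:tau} with $p=4\log(e/\bar\sR)$. This gives
\begin{equation}\label{eq:cramer}
\Ujoint\le C\big\{\sqrt\sC+\bar\sR\log^{k/2}(e/\bar\sR)\big\}.
\end{equation}
Since $\min(z,z')=\int_0^1\one\{z>t\}\one\{z'>t\}\,dt$, we have $\E\widehat\sC=\sC$. The kernel of this U-statistic has second moment at most $D$. Its conditional mean given one observation is $-\int_0^1\one\{Z>t\}PF_{\bS}(t)\,dt$, which has second moment at most $\sC$. The variance formula for U-statistics gives $\Var\widehat\sC\le4\sC/n+4D/n^2$. By Chebyshev's inequality, with probability at least $1-\delta$,
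\begin{equation}\label{eq:dev}
|\widehat\sC-\sC|\le2\sqrt{\frac\sC{n\delta}}+\frac2n\sqrt{\frac D\delta}\le\frac\sC2+\frac{4\sqrt D}{n\delta}.
\end{equation}
On this event $\sC\le2\widehat\sC+8\sqrt D/(n\delta)$, and \eqref{eq:cramer} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(b)]
\emph{Upper bound.} Apply \eqref{eq:cramer} with $\bar\sR=\lambda\varepsilon$. For $c_0\le1$,
\[
\lambda\log^{k/2}\frac e{\lambda\varepsilon}\le c_0\Big(1+\frac k2+\log\frac1{c_0}\Big)^{k/2},
\]
which tends to zero with $c_0$. For small $c_0$, every alternative therefore has $\sC\ge c\varepsilon^2$. Under the null, $\sC=0$. Both error bounds follow from \eqref{eq:dev} with $\delta=1/10$.

\emph{Lower bound.} Use the family $\nu^x$ of Appendix~\ref{app:examples}, with
\[
\kappa=(6/\alpha)^{k/2},\qquad\beta=\frac{\sqrt\lambda}{8\kappa^2},\qquad\theta=\frac{4\varepsilon}{\beta^2}.
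\]
For $\varepsilon_0$ small enough, $\theta\le1/4$. Given a contrast $\ell$ with $\|\ell\|_2=1$, let $x_\ell$ be $\beta\ell$ truncated to $[-1,1]$, and give the cell $\bs$ the law $\nu^{x_\ell(\bs)}$. Since $|x_\ell-\beta\ell|\le\beta^2\ell^2$, \eqref{eq:taylor} gives
\[
\E\|\cQ-Q^0-\beta\ell\dot Q\|_{\cH}^2\le4\theta\beta^4\kappa^4=\frac{\lambda\varepsilon}4 .
\]
By \eqref{eq:approx}, $\sR_k\le\lambda\varepsilon$ and $\sqrt{\Ujoint}\ge(\pi/2-1/2)\sqrt\varepsilon\ge\sqrt\varepsilon$. All these models therefore belong to the alternative.

Compare them with the null model in which every cell has law $\nu^0$. By \eqref{eq:affine}, the one-observation likelihood ratios for $\ell$ and $\ell'$ have inner product $1+b\,g(\ell,\ell')$ under the null, where
\[
b=\frac{2\theta^2}{1/2-\theta}\le8\theta^2,\qquad g(\ell,\ell')=\E[x_\ell x_{\ell'}].
\]
Draw $\ell$ and $\ell'$ independently and uniformly from the unit sphere of $L$. For fixed $\ell'$, the function $g(\cdot,\ell')$ is odd and $\beta^2$-Lipschitz. A centered $1$-Lipschitz function $h$ on the unit sphere of $\mathbb R^D$ satisfies $\E e^{th}\le e^{Ct^2/D}$ for all real $t$ \cite{ledoux}. Hence the $\chi^2$ divergence from the null of the mixture of $n$-sample laws satisfies
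\[
1+\chi^2=\E(1+bg)^n\le\E e^{nbg}\le\exp\Big(\frac{Cn^2\theta^4\beta^4}D\Big)\le\exp\Big(\frac{C'n^2\varepsilon^4}{\lambda^2D}\Big).
\]
If $n\le c\lambda\sqrt D/\varepsilon^2$ with $c$ small, then $\chi^2\le1$, so the total variation distance is at most $1/2$. The two error probabilities of any test then sum to at least $1/2$.
\end{proof}

\end{document}
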